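\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}

\begin{document}
\title{The Exact Key Memory for Secure Multi-Access Coded Caching with Separately Coded Files at Data Memory $iN/K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To keep a coded caching broadcast secret from a wiretapper, the caches reserve part of their memory for keys. We ask how small this part can be, at any delivery rate, when the data memory is given. The network has $K$ users, $K$ caches and $N\geq K$ files, and each user reads $L$ cyclically consecutive caches, $2\leq L<K$. When the files are coded separately in the caches, which includes uncoded placement, the minimum key memory is determined exactly at every data memory $iN/K$ with integer $1\leq i\leq K/L$. With $\mu=i/K$, it is $1-(L-1)\mu\log_2\frac{1}{L\mu}+O(L\mu)$ files. The converse allows arbitrary keys and nonlinear delivery. For $N>K$, coding across files can save at most $K/(N-K)$ more. For $L=2$ and $i=1$, the minimum is attained together with the optimal rate for uncoded placement.
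\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, content stored ahead of time lets one transmission serve users with different demands. In the multi-access version \cite{HKD,ReK}, $K$ caches lie on a ring and each of $K$ users reads $L$ adjacent ones. The optimal rate under uncoded placement has recently been found within a factor of two, and exactly for small caches \cite{WWCC}.

Secure delivery, in which the broadcast must be independent of the library, was introduced for dedicated caches in \cite{STC}. There a cache is split into a data memory $M_D=\mu N$ and a key memory $M_K=1-\mu$. Namboodiri and Rajan \cite{NaR} carried the problem to the ring. They showed that a cache needs at least one file of memory when $N\geq K$. At $\mu=i/K$ they achieved the rate $K(1-L\mu)^2$ with
\begin{equation}\label{eq:old}
M_K=\begin{cases}\frac{K}{L}(1-L\mu)^2 & \text{if } g=1,\\[2pt]
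\frac{2K}{g(L+1)}(1-L\mu)^2 & \text{if } g>1,\end{cases}
\end{equation}
where $g=\gcd(i,K)$. Later work treats a combinatorial access topology \cite{ChR} and secrecy against the users themselves \cite{FLLK}.

Cached data can be used repeatedly, but one-time pads must be replaced after every delivery. This leads to a question that, to our knowledge, has not been studied on the ring: \emph{how much key memory does secure delivery need for a given data memory?} One key bit per missing bit gives $M_K=1-L\mu$. If the $L$ caches of a user could share this burden perfectly, $(1-L\mu)/L$ would suffice. For $2\leq L<K\leq N$, our contributions are the following.
\begin{itemize}
\item For separately coded files, we find the exact minimum at every $\mu=i/K\leq 1/L$. It lies on an explicit piecewise linear curve that depends only on $L$. For $N>K$, the converse extends to jointly coded files with a loss of at most $K/(N-K)$ (Theorem \ref{thm:main}).
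\item For small $L\mu$, this minimum lies below one file by about $(L-1)\mu\log_2\frac1{L\mu}$. Our scheme has a rate no larger than that of \cite{NaR} whenever $K/i\geq L^2/(L-1)$ (Theorem \ref{thm:log}).
\item For $L=2$ and $i=1$, a single scheme attains both the minimum key memory and the optimal rate for uncoded placement (Theorem \ref{thm:both}).
\end{itemize}

The converse starts from the secure cut-set argument of \cite{STC,NaR}. It grows an arc of caches one cache at a time, as in acyclic bounds \cite{WTP}, and then merges arcs in pairs. Related tree-shaped arguments appear in \cite{GhR,LiS}. The scheme is designed through its dual code, in the spirit of \cite{Maz}. Lemma \ref{lem:local} is a form of the duality between observability and controllability \cite{FoT}, and its hypothesis is a block analogue of the adjacent independent row (AIR) property \cite{VaR} used in \cite{NaR}.

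\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $[p,q]=\{p,\dots,q\}$ and $x^+=\max(x,0)$. Indices of users, caches and subfiles are taken modulo $K$. An \emph{arc} is a set of cyclically consecutive indices. Throughout, $\ell=L-1\geq1$.

\section{Preliminaries}
\subsection{The Function $\Psi$}
Let $\lambda_1<\lambda_2<\cdots$ list the numbers $2^rm$, for integers $r,m$ with
\[
r=0,\ L\leq m<3\ell\qquad\text{or}\qquad r\geq1,\ 2\ell\leq m<3\ell .
\]
The list is $2,4,8,\dots$ for $L=2$, and $3,4,5,8,10,16,20,\dots$ for $L=3$. For $t\geq 0$ put
\[
\kappa_t=L+(\lambda_1+\dots+\lambda_t)/\ell .
\]
Let $\Psi$ be the piecewise linear function on $(0,1/L]$ with the corner points
\begin{equation}\label{eq:corners}
\left(\frac1{\kappa_t},\ 1-\frac{L+t}{\kappa_t}\right),\qquad t=0,1,2,\dots
\end{equation}
It is nonnegative, since $\kappa_t\geq L+t$. For $\kappa=1/\mu$ with $\kappa_{t-1}\leq\kappa\leq\kappa_t$, interpolation gives
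\begin{equation}\label{eq:psi}
\Psi(\mu)=1-\frac{L+e}{\kappa},\qquad e=t-1+\frac{\ell(\kappa-\kappa_{t-1})}{\lambda_t}.
\end{equation}

\begin{lem}\label{lem:num}
Let $\lambda_t=2^rm$ as above. Then $t=m+(r-1)\ell$,
\begin{equation}\label{eq:kappa}
2\ell\kappa_{t-1}=2^r\big(m(m-1)+\ell L\big),
\end{equation}
and $\lambda_t\leq\kappa_{t-1}$. For $\kappa_{t-1}\leq1/\mu\leq\kappa_t$,
\begin{equation}\label{eq:line}
\Psi(\mu)=1-\frac{\ell}{\lambda_t}-c_t\mu,\quad c_t=r\ell+\frac{m(m+1)-\ell L}{2m}.
\end{equation}
\end{lem}
\begin{IEEEproof}
The list is ordered first by $r$ and then by $m$, which gives $t$. Equation \eqref{eq:kappa} holds for $t=1$. Adding $2\lambda_t$ to it replaces $m$ by $m+1$. Its right side equals $2^{r+1}\ell(5\ell-1)$ both at $(r,3\ell)$ and at $(r+1,2\ell)$, so it holds for all $t$. By \eqref{eq:kappa}, $\lambda_t\leq\kappa_{t-1}$ is equivalent to $(m-\ell)(m-\ell-1)\geq0$. Substituting $t$ and \eqref{eq:kappa} in \eqref{eq:psi} gives \eqref{eq:line}.
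\end{IEEEproof}

\subsection{Hall's Theorem with Weights}
Consider a finite bipartite graph with nonnegative rational supplies on one side and capacities on the other. Suppose that the supply of every set of vertices is at most the capacity of its neighbourhood. Then all supplies can be sent along the edges, in rational parts, without exceeding any capacity.

\section{System Model}
We use the $(K,L,N)$ network of \cite{NaR}. The files $\mathbf W=(W_1,\dots,W_N)$ are independent and uniform, with $F$ bits each. User $U_k$ reads the caches $\mathcal L_k=[k,k+\ell]$. Cache $j$ holds $Z_j=(D_j,Q_j)$. The \emph{data part} $D_j$ is a function of $\mathbf W$ and has at most $M_DF$ bits. The \emph{key part} $Q_j$ has at most $M_KF$ bits. The key parts may be correlated with each other and with the files in any way.

The files are \emph{coded separately} if $D_j=(D_{j,1},\dots,D_{j,N})$, where $D_{j,f}$ is a function of $W_f$ alone. This covers uncoded placement and every placement in \cite{NaR}.

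For a demand vector $\mathbf d\in[N]^K$, known to all users, the server broadcasts $X^{\mathbf d}$ of at most $R_sF$ bits. A scheme is \emph{secure} if, for every $\mathbf d$,
\begin{align}
H(W_{d_k}\mid Z_{\mathcal L_k},X^{\mathbf d})&=0\quad\text{for all }k\in[K],\label{eq:dec}\\
I(X^{\mathbf d};\mathbf W)&=0.\label{eq:sec}
\end{align}
Let $M_K^*(\mu)$ be the infimum of $M_K$ over secure schemes with separately coded files and $M_D=\mu N$. The file size and the rate are unrestricted.

\section{Main Results}
\begin{thm}\label{thm:main}
Let $2\leq L<K\leq N$, and let $\mu=i/K$ for an integer $1\leq i\leq K/L$. Then
\[
M_K^*(\mu)=\Psi(\mu).
\]
The minimum is attained with the uncoded data placement of \cite{NaR}, at rate $R_s=K\Psi(\mu)$. If $N>K$, every secure scheme with $M_D=\mu N$, even one that codes across files, has $M_K\geq\Psi(\mu)-K/(N-K)$.
\end{thm}
The lower bounds are proved in Proposition \ref{prop:conv}, and the scheme is in Section \ref{sec:scheme}. For $L=2$ the curve is
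\[
\Psi(\mu)=1-2^{-t}-t\mu\quad\text{for }2^{-t-1}\leq\mu\leq2^{-t}.
\]
In particular $\Psi(1/3)=1/6$. Hence, for separately coded files, the key memory $1/6$ in \cite[Example 1]{NaR} is optimal, while the key memory $2/9$ in \cite[Example 2]{NaR} is not.

\begin{exmp}\label{ex:8}
Let $K=8$, $L=2$ and $i=1$. Each file has eight subfiles, and cache $j$ stores subfile $j$ of every file. The message $W_{d_1,3}\oplus W_{d_2,1}$, encrypted with a key held in cache 2, serves $U_1$ and $U_2$. Next put
\[
a=W_{d_1,5},\quad b=W_{d_2,5},\quad c=W_{d_3,1},\quad d=W_{d_4,1}.
\]
With keys held in caches 2, 3 and 4 respectively, encrypt
\[
a\oplus c\oplus d,\qquad a\oplus b\oplus c\oplus d,\qquad a\oplus b\oplus d .
\]
User $U_1$ knows $c,d$ and gets $a$ from the first message. User $U_4$ knows $a,b$ and gets $d$ from the third. Users $U_2$ and $U_3$ know none of the four subfiles, but each can open two messages whose sum is the subfile it wants.

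Repeat both constructions for all eight rotations, with fresh keys. Then $U_k$ receives the subfiles $k+2,k+3,k+4,k-3,k-2,k-1$, which are all that it lacks. Each cache holds four keys of $F/8$ bits. So $M_K=1/2=\Psi(1/8)$ and $R_s=4$, whereas \cite{NaR} has $M_K=9/4$ and $R_s=9/2$.
\end{exmp}

Longer chains of this kind produce a logarithm.

\begin{thm}\label{thm:log}
Let $L\geq2$.
\begin{itemize}
\item If $1/\mu>(5\ell-1)/2$, then for some $\theta$ with $|\theta|\leq1$,
\[
\Psi(\mu)=1-\ell\mu\left(\log_2\frac{8}{(5\ell-1)\mu}+\theta\right).
\]
\item If $1/\mu\geq L^2/\ell$, then $\Psi(\mu)\leq(1-L\mu)^2$.
\end{itemize}
\end{thm}
Appendix \ref{app:log} contains the proof. For $K/i\geq L^2/\ell$, our rate is therefore at most that of \cite{NaR}. If also $\gcd(i,K)=1$, our key memory is smaller than \eqref{eq:old} by a factor of at least $K/L$.

\begin{exmp}
Table \ref{tab} treats the network with $K=24$ and $L=3$ that is plotted in \cite{NaR}. The last two rows have $K/i<L^2/\ell$, and there our scheme has the larger rate.
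\end{exmp}

\begin{table}[t]
\centering
\caption{Key memory and rate for $K=24$, $L=3$, $N\geq24$}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Scheme of \cite{NaR}} & \multicolumn{2}{c|}{Theorem \ref{thm:main}}\\
\hline
$i$ & $M_K$ & $R_s$ & $M_K$ & $R_s$\\
\hline
1 & 6.125 & 18.375 & 0.635 & 15.25\\
2 & 3.375 & 13.5 & 0.438 & 10.5\\
3 & 1.563 & 9.375 & 0.300 & 7.2\\
4 & 0.750 & 6 & 0.208 & 5\\
5 & 1.125 & 3.375 & 0.135 & 3.25\\
6 & 0.125 & 1.5 & 0.083 & 2\\
7 & 0.125 & 0.375 & 0.042 & 1\\
\hline
\end{tabular}
\end{table}

The rate in Theorem \ref{thm:main} is not optimal in general. Correlated keys can lower it without using more memory.

\begin{thm}\label{thm:both}
Let $L=2$ and $3\leq K\leq N$. There is a secure scheme with uncoded data placement, keys independent of the files, $M_D=N/K$,
\[
M_K=\Psi(1/K)\qquad\text{and}\qquad R_s=\frac{(K-1)(K-2)}{2K}.
\]
\end{thm}
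Appendix \ref{app:both} contains the proof. By \cite[Corollary 1]{WWCC}, for $N\geq K$ the optimal rate without security, under uncoded placement at memory $N/K$, is $(K-L)(K-L+1)/(2K)$. Theorem \ref{thm:both} meets this rate with the least possible key memory. In Example \ref{ex:8}, it lowers the rate to $21/8$.

We now prove the converse, which does not need $K\mu$ to be an integer.

\begin{prop}\label{prop:conv}
Let $2\leq L<K\leq N$ and $1/K\leq\mu\leq1/L$. A secure scheme with $M_D=\mu N$ and separately coded files has $M_K\geq\Psi(\mu)$. With arbitrary data parts and $N>K$, it has $M_K\geq\Psi(\mu)-K/(N-K)$.
\end{prop}
\begin{IEEEproof}
Since $\Psi(1/L)=0$, we may assume $\kappa_{t-1}<1/\mu\leq\kappa_t$ for some $t\geq1$. Lemma \ref{lem:num} gives $\lambda_t=2^rm<K$.

For an arc $J$ of $n<K$ caches, let $\mathcal U(J)$ be the set of the $(n-\ell)^+$ users with $\mathcal L_k\subseteq J$. For a set $S$ of users, let $W_S$ denote their demanded files. Define
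\[
E(J)=\frac1F\,\mathbb E_{\mathbf d}\,H\big(Q_J\mid X^{\mathbf d},D_J,W_{\mathcal U(J)}\big)\geq0,
\]
where $\mathbf d$ is uniform over the demand vectors with distinct entries.

Split $J$ into two arcs $J_1$ and $J_2$. Put $S=\mathcal U(J_1)\cup\mathcal U(J_2)$ and $T=\mathcal U(J)\setminus S$. Then
\begin{align*}
&\sum_{a=1,2}H\big(Q_{J_a}\mid X^{\mathbf d},D_{J_a},W_{\mathcal U(J_a)}\big)\\
&\geq H(Q_J\mid X^{\mathbf d},D_J,W_S)\\
&=H(W_T,Q_J\mid X^{\mathbf d},D_J,W_S)\\
&=H(W_T\mid D_J,W_S)+H\big(Q_J\mid X^{\mathbf d},D_J,W_{\mathcal U(J)}\big).
\end{align*}
The first equality uses \eqref{eq:dec}. The second uses \eqref{eq:sec} and the fact that $D_J$ is a function of $\mathbf W$.

For separately coded files,
\[
H(W_T\mid D_J,W_S)=\sum_{k\in T}\big(F-H(D_{J,d_k})\big).
\]
Also $\sum_fH(D_{J,f})=H(D_J)\leq n\mu NF$. Averaging over $\mathbf d$ gives
\begin{equation}\label{eq:merge}
E(J)\leq E(J_1)+E(J_2)-|T|(1-n\mu).
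\end{equation}
Let $E_n$ be the maximum of $E(J)$ over arcs of $n$ caches, so that $E_n\leq nM_K$. Splitting off one cache, or splitting in the middle, yields
\begin{align*}
E_n&\leq E_{n-1}+M_K-(1-n\mu), && L\leq n<K,\\
E_{2n}&\leq2E_n-\ell(1-2n\mu), && \ell\leq n<K/2.
\end{align*}
Start from $E_\ell\leq\ell M_K$ and use the first inequality up to $n=m$:
\[
\frac{E_m}{m}\leq M_K-1+\frac\ell m+\mu\,\frac{m(m+1)-\ell L}{2m}.
\]
Then use the second inequality $r$ times:
\[
0\leq\frac{E_{\lambda_t}}{\lambda_t}\leq M_K-1+\frac{\ell}{\lambda_t}+c_t\mu .
\]
By \eqref{eq:line}, this is the first claim.

For arbitrary data parts, take a uniformly random ordering $\pi$ of the files and set
\[
\alpha_s=\mathbb E_\pi\, I(W_{\pi_{s+1}};D_J\mid W_{\pi_1},\dots,W_{\pi_s}).
\]
The files are independent, so $\alpha_s$ is nondecreasing in $s$. Also $\sum_{s=0}^{N-1}\alpha_s=H(D_J)$. For $s\leq K$ it follows that $\alpha_s\leq n\mu'F$, where $\mu'=\mu N/(N-K)$. By the chain rule, \eqref{eq:merge} holds with $\mu'$ in place of $\mu$. Thus $M_K\geq\Psi(\mu)-c_t\mu K/(N-K)$. Finally $c_t\mu\leq1$, because $\Psi(\mu)\geq0$.
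\end{IEEEproof}

\section{Secure Scheme with Minimum Key Memory}\label{sec:scheme}
Put $\kappa=K/i$ and $h=\kappa-L$. If $h=0$, the data placement below gives every user the whole library, and nothing is sent. Otherwise choose $t$ with $\kappa_{t-1}<\kappa\leq\kappa_t$. By Lemma \ref{lem:num}, $\lambda_t<K$. Set $w_s=1$ for $s<t$ and $w_t=\ell(\kappa-\kappa_{t-1})/\lambda_t\in(0,1]$. With $e$ as in \eqref{eq:psi},
\begin{equation}\label{eq:sums}
\sum_{s=1}^tw_s\lambda_s=\ell h,\qquad\sum_{s=1}^tw_s=e,\qquad\Psi(\mu)=\frac{h-e}{\kappa}.
\end{equation}

\subsection{An Assignment of Intervals}
The \emph{span} of an integer interval $[p,q]$ is $q-p$. An interval of span $\delta$ has \emph{weight} $w(\delta)$, where $w(\lambda_s-\ell)=w_s$ for $s\in[t]$ and $w(\delta)=0$ otherwise. Exactly $\lambda_s$ intervals of span $\lambda_s-\ell$ meet $[\ell]$. So the intervals that meet $[\ell]$ have total weight $\ell h$.

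A \emph{slot} is an ordered pair $(a,b)$ of distinct integers with $a\in[\ell]$. Its \emph{owner} is $a$, and its \emph{distance} is $|b-a|$. It \emph{fits} an interval that contains both $a$ and $b$.

\begin{lem}\label{lem:assign}
The weight of each interval meeting $[\ell]$ can be distributed, in rational parts, over the slots that fit it, so that every slot receives at most $1$ and the slots of every owner receive exactly $h$ in total.
\end{lem}
The proof is in Appendix \ref{app:assign}.

\subsection{Placement Phase}
Choose a positive integer $u$ such that $v=iu$ clears the denominators of all the parts in Lemma \ref{lem:assign}. Let $\mathbb F$ be a finite field of characteristic two with more than $K$ elements. Each file consists of $K$ subfiles, and each subfile consists of $u$ packets, which are elements of $\mathbb F$. The $Ku=\kappa v$ packet indices are ordered cyclically.

As in \cite{NaR}, cache $j$ stores the subfiles $(j-1)i+1,\dots,ji$ of every file. This is $v$ packets per file, so $M_D=iN/K$. Cache $j$ also stores a uniform key $\mathbb K_j\in\mathbb F^{(h-e)v}$, independent of the files and of the other keys. By \eqref{eq:sums}, $M_K=\Psi(\mu)$.

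User $U_k$ \emph{knows} the packet indices stored in $\mathcal L_k$, and it misses $hv$ consecutive ones. List the missing indices in cyclic order. The first $\delta v$ of them are stored in the $\delta$ caches after $\mathcal L_k$, and the last $\delta v$ in the $\delta$ caches before $\mathcal L_k$. For $\delta\geq h$, both statements refer to the whole list.

\subsection{Parity Checks}
Let $V_k=\mathbb F^{hv}$ have one coordinate $(k,\nu)$ for each index $\nu$ that $U_k$ misses. For a set $B$ of users write $V_B=\bigoplus_{k\in B}V_k$, and let $V=V_{[K]}$.

A \emph{check} on an arc $A$ of users is a linear functional on $V$ that vanishes on $V_k$ for all $k\notin A$. A \emph{check system} has $vw_s$ checks on the arc $[p,p+\lambda_s-\ell]$, for every $p\in[K]$ and $s\in[t]$. A check \emph{meets} $B$ if its arc does. The system is \emph{independent} if, for every arc $T$ of $\ell$ users, the checks meeting $T$ have linearly independent restrictions to $V_T$.

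In an independent system the same property holds for every union $B$ of such arcs. Indeed, suppose that a combination of checks vanishes on $V_B$. Restricting it to each $T\subseteq B$ shows that every check meeting $B$ has coefficient zero.

\begin{lem}\label{lem:checks}
There is an independent check system in which a check on $A$ involves the coordinate $(k,\nu)$ only if some user in $A$ knows $\nu$.
\end{lem}
\begin{IEEEproof}
Take all permitted coefficients to be distinct indeterminates. Since $\lambda_t<K$, the arcs of the system that meet $T=[\ell]$ correspond one to one to the integer intervals of positive weight that meet $[\ell]$. Hence $\ell hv=\dim V_T$ checks meet $T$. By Lemma \ref{lem:assign} we can put each of them on a fitting slot, with at most $v$ checks per slot and exactly $hv$ per owner.

Fix an owner $a$. Sort the checks on its slots with $b>a$ by increasing distance, and give them missing indices of $U_a$ from the front of its list. Treat the slots with $b<a$ in the same way from the back. A check at distance $\delta$ receives one of the first, or last, $\delta v$ indices. Some user between $a$ and $b$ knows this index, so the coefficient is permitted.

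This matches the checks meeting $T$ bijectively to the coordinates of $V_T$. Their determinant is thus a nonzero polynomial. By rotation, the same holds for all $K$ arcs $T$. The product of the $K$ determinants has degree at most $K<|\mathbb F|$ in each indeterminate, so it is nonzero for some values in $\mathbb F$.
\end{IEEEproof}

Let $C\subseteq V$ be the common kernel of all the checks. The users of cache $j$ are $B_j=[j-\ell,j]$. Put $C_j=C\cap V_{B_j}$.

\begin{lem}\label{lem:local}
For any spaces $V_k$ of dimension $hv$ and any independent check system,
\[
\dim C_j=(h-e)v\qquad\text{and}\qquad C=C_1+\dots+C_K .
\]
\end{lem}
\begin{IEEEproof}
Since $\lambda_s+1\leq K$, exactly $\sum_svw_s(\lambda_s+1)=(\ell h+e)v$ checks meet $B_j$. They are independent on $V_{B_j}$, which has dimension $Lhv$. This gives $\dim C_j$.

Let $\psi$ be a functional that vanishes on every $C_j$. It suffices to show that $\psi$ is a combination of checks. On $V_{B_j}$ we can write $\psi=\sum_\phi\alpha_{\phi,j}\phi$, summed over the checks $\phi$ meeting $B_j$. Restrict the expressions for $j$ and $j+1$ to the arc $T_j=[j-\ell+1,j]$. Independence gives $\alpha_{\phi,j}=\alpha_{\phi,j+1}$ whenever $\phi$ meets $T_j$.

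A check on $[p,q]$ meets $B_j$ exactly for $p\leq j\leq q+\ell$, and it meets $T_j$ for $p\leq j<q+\ell$. So its coefficient has a single value $\alpha_\phi$. Therefore $\psi=\sum_\phi\alpha_\phi\phi$ on every $V_{B_j}$, and hence on $V$.
\end{IEEEproof}

\subsection{Delivery Phase}
Fix the checks of Lemma \ref{lem:checks}. Let $x\in V$ have packet $\nu$ of $W_{d_k}$ in coordinate $(k,\nu)$. Write $x=\sum_\nu x^\nu$, where $x^\nu$ keeps only the coordinates with packet index $\nu$.

Let $P_\nu$ be the set of users that know $\nu$. It is a union of sets $B_j$, so the checks meeting $P_\nu$ are independent on $V_{P_\nu}$. Hence there is $y^\nu\in V_{P_\nu}$, a fixed linear function of $x^\nu$, such that these checks vanish at $x^\nu+y^\nu$. Any other check vanishes at $y^\nu$ because it does not meet $P_\nu$, and at $x^\nu$ by Lemma \ref{lem:checks}. Thus
\[
z=x+\sum_\nu y^\nu\in C .
\]
Using Lemma \ref{lem:local}, the server writes $z=z^1+\dots+z^K$ with $z^j\in C_j$. Let $\hat z^j\in\mathbb F^{(h-e)v}$ be the coordinates of $z^j$ in a fixed basis of $C_j$. The transmission is
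\[
X^{\mathbf d}=\big(\hat z^j\oplus\mathbb K_j:\ j\in[K]\big),
\]
and its rate is $K(h-e)/\kappa=K\Psi(\mu)$.

User $U_k$ decrypts $z^j$ for $j\in\mathcal L_k$. No other $z^j$ has a component in $V_k$, so the user obtains the $V_k$-component of $z$. If $U_k$ knows $\nu$, it has packet $\nu$ of every file, and it can compute $x^\nu$ and $y^\nu$. Otherwise $y^\nu$ has no component in $V_k$. The user therefore recovers the $V_k$-component of $x$, which is the missing part of $W_{d_k}$.

\smallskip
\noindent\textit{Proof of Secure Delivery}

For every value of $\mathbf W$, the independent uniform keys make $X^{\mathbf d}$ uniform. So \eqref{eq:sec} holds. Together with Proposition \ref{prop:conv}, this proves Theorem \ref{thm:main}.

\section{Conclusion}
For $2\leq L<K\leq N$ and separately coded files, we have found the minimum key memory for secure delivery at each data memory $iN/K$ with $1\leq i\leq K/L$. The data placement of \cite{NaR} attains it once the keys and the delivery are redesigned. For a fixed $L$ and any fixed $0<\mu\leq1/L$, Proposition \ref{prop:conv} and the scheme with $i=\lfloor K\mu\rfloor$ give $M_K^*(\mu)\to\Psi(\mu)$ as $K\to\infty$ with $N\geq K$. We have not determined $M_K^*$ between the points $i/K$ for finite $K$, nor the least rate at minimum key memory in general.

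\appendices
\section{Proof of Lemma \ref{lem:assign}}\label{app:assign}
We consider only intervals of positive weight that meet $[\ell]$. Their total weight is $\ell h$, so it suffices to give all owners the same amount, with at most $1$ on each slot. Note that $\lambda_s-\ell=s$ for $s\leq2\ell-1$. Call an interval \emph{inner} if both its endpoints lie in $[\ell]$.

\subsubsection*{Case 1 ($t<\ell$)}
Every interval has an endpoint in $[\ell]$. The inner intervals have total weight $\Gamma=\sum_\delta w(\delta)(\ell-\delta)$. Take points $a_1<\dots<a_n$ in $[\ell]$. We have $a_{k+\delta}-a_k\geq\delta$, and $w$ is nonincreasing on the positive integers. So the intervals with both endpoints among these points weigh at most
\[
\sum_\delta w(\delta)(n-\delta)^+\leq n\Gamma/\ell .
\]
By Hall's theorem, the weight of each inner interval can be charged to its two endpoints so that every point is charged exactly $\Gamma/\ell$.

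For an inner $[p,q]$, put the part charged to $q$ on the slot $(p,q)$, and the part charged to $p$ on $(q,p)$. Put every other interval on the slot formed by its two endpoints. Each slot serves at most one interval. Each $a\in[\ell]$ is an endpoint of intervals of total weight $2e$, so it receives $2e-\Gamma/\ell$.

\subsubsection*{Case 2 ($\ell\leq t<2\ell$)}
Every pair of points of $[\ell]$ now spans an interval of weight $1$. Put $1/2$ on each of its two endpoint slots. Put each interval with exactly one endpoint in $[\ell]$ on the slot formed by its endpoints.

The remaining intervals contain $[\ell]$ in their interior. Their total weight is at most
\[
\sum_{\delta=\ell+1}^{2\ell-1}(\delta-\ell)=\frac{\ell(\ell-1)}2 .
\]
Spread it evenly over the $\ell(\ell-1)$ slots inside $[\ell]$, which adds at most $1/2$ to each. All owners receive the same amount. (For $\ell=1$ there is nothing to spread.)

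\subsubsection*{Case 3 ($t\geq2\ell$)}
Treat the spans below $2\ell$ as in Case 2. This loads the owners equally and uses only distances below $2\ell$.

The other intervals, called \emph{long}, have span $\lambda-\ell$ with $\lambda=2^rm$, $r\geq1$ and $2\ell\leq m<3\ell$. The right endpoint $q$ of such an interval ranges over $[\lambda]$. Call it a \emph{right} interval if $q>\lambda/2$. The reflection $a\mapsto L-a$ replaces $q$ by $\lambda+1-q$, so it exchanges the right intervals with the other long ones. It therefore suffices to distribute the right intervals over the slots with $b-a\geq2\ell$, equally among the owners. Since $\lambda\geq4\ell$, every long $[p,q]$ with $p\in[\ell]$ is a right interval.

Let $\ell\eta$ be the total weight of the right intervals, and put $\Delta=2\ell-1+\eta$. Give the slot $(a,a+\delta)$, for $\delta\geq2\ell$, the \emph{quota}
\[
\sigma(\delta)=\min\{1,(\Delta+1-\delta)^+\}.
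\]
The quotas of each owner sum to $\eta$, so the total quota equals the total weight. We verify Hall's condition with quotas as supplies and weights as capacities. Equality of the totals then gives the required distribution.

For an integer $x$ define
\[
y(x)=\sum_{\delta>x,\ \delta\geq2\ell}\big(\sigma(\delta)-w(\delta)\big),
\]
and put $y(\infty)=0$. We have $y(x-1)\geq y(x)$ for $x\leq\Delta$, and $y(x)\leq0$ for $x\geq\Delta$. Hence
\begin{equation}\label{eq:mono}
y(x)^+\text{ is nonincreasing in }x.
\end{equation}
Let $\Lambda(\beta)$ be the weight of the right intervals with $p\leq0$ and $q>\beta$. Then
\[
\Phi(\beta)=\sum_{a=1}^{\ell}y(\beta-a)-\Lambda(\beta)
\]
is the quota of the slots with $b>\beta$, minus the weight of the right intervals with $q>\beta$.

\emph{Step 1: $\Phi(\beta)\leq0$ for every integer $\beta$.}
A right interval ending at $q$ satisfies $2^{r-1}m<q\leq2^rm$. This allows at most one $r$ for each $m$, and it requires $m<q$. So the right intervals ending at $q$ weigh at most $\min\{\ell,(q-2\ell)^+\}$. For $q\leq\Delta+1$, this number is exactly the quota of the slots with $b=q$. Sum over $q\leq\beta$ and subtract from the equal totals. This gives $\Phi(\beta)\leq0$ for $\beta\leq\Delta+1$.

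For $\beta>\Delta+1$ we use induction. If $y(\beta-\ell)\leq0$, then \eqref{eq:mono} shows that no term of $\Phi(\beta)$ is positive. Otherwise $y(\beta-1-\ell)>0$, and
\begin{align*}
\Phi(\beta-1)-\Phi(\beta)&=y(\beta-1-\ell)+\sum_{\delta\geq\beta}w(\delta)\\
&\quad-\big(\Lambda(\beta-1)-\Lambda(\beta)\big).
\end{align*}
The last bracket weighs intervals with $p\leq0$ and $q=\beta$. Their spans are distinct and at least $\beta$, so the bracket is at most the sum before it. Thus $\Phi(\beta)\leq\Phi(\beta-1)\leq0$.

\emph{Step 2: Hall's condition.}
Let $\mathcal S$ be a nonempty set of slots with positive quotas. For $a\in[\ell]$ put
\[
\beta_a=\min\{b:(a',b)\in\mathcal S,\ a'\geq a\}-1,
\]
with $\beta_a=\infty$ if the set is empty. Then $\beta_1\leq\dots\leq\beta_\ell$, and $\beta_1$ is finite. The slots of $\mathcal S$ owned by $a$ have $b>\beta_a$. Some slot of $\mathcal S$ fits $[p,q]$ if $p\in[\ell]$ and $q>\beta_p$, or if $p\leq0$ and $q>\beta_1$. So the quota of $\mathcal S$ minus the weight of its neighbourhood is at most
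\begin{equation}\label{eq:def}
\sum_{a=1}^{\ell}y(x_a)-\Lambda(\beta_1),\qquad x_a=\beta_a-a .
\end{equation}
Let $x=\min_ax_a$. If $y(x)\leq0$, then \eqref{eq:def} is at most zero by \eqref{eq:mono}.

Suppose $y(x)>0$. The sequence $x_a$ starts at $\beta_1-1$ and falls by at most one per step. It therefore takes every value from $\beta_1-1$ down to $x$. Select one term for each of these values. By \eqref{eq:mono}, each remaining term $y(x_a)$ is at most $y(x)$, which is at most each of $y(x-1),y(x-2),\dots$. Hence $\sum_ay(x_a)\leq\sum_ay(\beta_1-a)$, and \eqref{eq:def} is at most $\Phi(\beta_1)\leq0$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:log}}\label{app:log}
Let $\kappa=1/\mu$, $\kappa_{t-1}<\kappa\leq\kappa_t$ and $\lambda_t=2^rm$.

If $\kappa>(5\ell-1)/2$, then \eqref{eq:kappa} gives $2\ell\leq m<3\ell$ and
\[
2^{r-1}(5\ell-1)\leq\kappa\leq2^r(5\ell-1).
\]
Also $L+e$ lies between $L+t-1=m+r\ell$ and $m+1+r\ell$. Thus both $(L+e)/\ell$ and $\log_2\frac{8\kappa}{5\ell-1}$ lie between $r+2$ and $r+3$. The first claim follows from \eqref{eq:psi}.

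By \eqref{eq:psi}, the second claim is equivalent to $e\geq L-L^2/\kappa$. Both sides equal $1$ at $\kappa=\kappa_1=L^2/\ell$. Beyond that point the left side has slope $\ell/\lambda_t\geq\ell/\kappa\geq L^2/\kappa^2$, and $L^2/\kappa^2$ is the slope of the right side.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:both}}\label{app:both}
Use the data placement of Section \ref{sec:scheme} with $i=1$. Then $h=K-2$, and subfiles are vectors in $\mathbb F^v$.

\emph{Delivery.} Put $x_{k,j}=W_{d_k,j}$ for $j\neq k$, and $x_{j,j}=\sum_{k\neq j}x_{k,j}$. Define
\[
f_{k,j}=x_{k,j}+x_{k,j+1},\qquad S_{k,j}=f_{k,j}+f_{j,k}.
\]
In characteristic two, every row and every column of $f$ sums to zero. So $S$ lies in the space $\mathcal G$ of symmetric $K\times K$ arrays over $\mathbb F^v$ with zero diagonal and zero row sums. This space has dimension $\binom{K-1}2v$.

In the placement phase the server draws $G$ uniformly from $\mathcal G$, independently of the files. It transmits $S+G$, which is secure and has the stated rate. Suppose that $U_k$ has row $k$ of $G$. It then has row $k$ of $S$. From its caches it knows columns $k$ and $k+1$ of $x$, and hence column $k$ of $f$. It obtains row $k$ of $f$, and then row $k$ of $x$ from the known entry $x_{k,k}$.

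\emph{Key placement.} Let $V_k$ now be the space of rows $(z_{k,j})_{j\neq k}$ over $\mathbb F^v$ with zero sum. It has dimension $hv$, and $\mathcal G\subseteq V$. Take each check on an arc $A$ of the form
\[
z\mapsto\sum_{\{k,j\}\subseteq A}c_{\{k,j\}}\cdot(z_{k,j}+z_{j,k}),
\]
where every check has its own vectors $c_{\{k,j\}}$ of $v$ indeterminates. All these checks vanish on $\mathcal G$.

Consider $T=\{a\}$ and the matching in the proof of Lemma \ref{lem:checks}. A check matched to packet $\nu\in[v]$ of the $\delta$-th missing subfile from the front has $a+\delta$ in its arc. Match it instead to entry $\nu$ of $z_{a,a+\delta}$. From the back, use $z_{a,a-\delta}$ in the same way. For each $\nu$ this uses the users $a+1,\dots,a+n$ and $a-1,\dots,a-(K-2-n)$, for some $n$. These are $K-2$ distinct users out of $K-1$, so the matched entries are linearly independent functionals on $V_a$.

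Setting the matched indeterminates to one and the rest to zero shows that the determinant for $T$ is a nonzero polynomial. As in Lemma \ref{lem:checks}, some values in $\mathbb F$ make the system independent.

Now $G\in C$, so Lemma \ref{lem:local} gives $G=z^1+\dots+z^K$ with $z^j\in C_j$. Cache $j$ stores $z^j$ as its key part, which takes $(h-e)v$ packets, or $\Psi(1/K)$ files. User $U_k$ reads row $k$ of $G$ from $z^k+z^{k+1}$.\hfill$\blacksquare$

\end{document}
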